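# Polygonal smoothing under arbitrary dependence and the exact price of robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the common distribution function of $n$ observations in $[0,1]$ whose joint law is arbitrary. First, if the density is positive almost everywhere, the midpoint polygon lowers the mean integrated squared error (MISE) of the empirical distribution function by at least $(1-o(1))/(12n^2)$, whatever the dependence. No estimator guarantees a larger constant over a Sobolev ball. Then we determine how much efficiency such a guarantee costs. Take two Sobolev balls of densities bounded away from zero, with smoothness $0<r<s$, and fix $\gamma<1/12$. We require a gain of at least $\gamma/n^2$ for every joint law whose marginal lies in the first ball. The best uniform gain over the second ball under independence is then asymptotic to
$$\frac2n\sqrt{\Big(\frac1{12}-\gamma\Big)S_n}+R_n .$$
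Here $S_n\asymp n^{-1-1/(2s+1)}$ is the optimal gain without the requirement, $R_n\asymp n^{-1-1/(2r+1)}$, and both constants are explicit.

*Keywords:* distribution function estimation, polygonal estimator, arbitrary dependence, second order minimax risk. *MSC:* 62G05, 62G20, 62G35, 62C20.

## 1. Introduction

The empirical distribution function $F_n$ is unbiased for $F$ as soon as the observations have the same law. The case for smoothing it rests on much stronger assumptions. For independent observations with a smooth density, kernel estimators improve on $F_n$ at the second order (Azzalini, 1981; Reiss, 1981; see also Chacón et al., 2014). Golubev and Levit (1996a,b) identified the best possible improvement and studied its attainment when the smoothness is unknown. The extensions to dependent data that we know of restrict the dependence, as in Cai and Roussas (1998).

The simplest smoother joins the steps of $F_n$ by straight lines. Read (1972) showed that one such polygon eventually beats $F_n$. Blanke and Bosq (2018) obtained the exact gain of a family of polygons, for independent observations with a Lipschitz density bounded away from zero on $[0,1]$. The best member is the midpoint polygon, which gains $1/(4n^2)+\mathcal O(n^{-3})$. They raised the case of variables that are only identically distributed, the setting of Rychlik (1994).

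This leads to two questions. Can smoothing be relied on when nothing is known about the dependence? If so, how much of the gain available under independence can be kept?

For the first question, we show that the midpoint polygon gains at least $(1-o(1))/(12n^2)$ under every dependence structure. The density only has to be positive almost everywhere on $[0,1]$. Over a Sobolev ball, no estimator has a better guarantee (Theorem 2.5).

The second question is answered by the formula in the abstract, which is our main result (Theorem 3.6). Under independence, a gain $\Delta$ is worth about $n^2\Delta/\int F(1-F)$ observations, so an optimal estimator saves a number of order $n^{2s/(2s+1)}$ at smoothness $s$. Suppose that the estimator must never be worse than $F_n$ for marginals of smoothness $r<s$, whatever the dependence. The optimal saving then falls to the order
$$n^{s/(2s+1)}+n^{2r/(2r+1)} .$$
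For small $r$ only the square root of the saving survives, and the optimum is reached by moving the polygon by $\mathcal O(1/n)$ in $L^2$. For $r\ge1/2$, smoothness beyond $r$ does not improve the rate. The loss is due to dependence alone: imposed only on independent samples, the same requirement costs nothing asymptotically.

Optimizing under one model subject to a risk bound under a larger one goes back to Hodges and Lehmann (1952); see also Bickel (1984). Bounding the size of a correction is an idea of Efron and Morris (1971). We also use the weights and the Gaussian prior of Pinsker (1980), which are standard in second order theory (see e.g. Dalalyan et al., 2006). The unconstrained value $S_n$ is the Golubev–Levit gain in our setting, and we do not claim it as new.

Section 2 introduces the estimators and establishes their guarantee under arbitrary dependence. Section 3 contains the main theorem. Section 4 gives a version with no smoothing parameter, and Section 5 discusses the scope of the results. The upper bound in the main theorem is proved in Appendix A.

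## 2. Polygonal estimators under arbitrary dependence

### 2.1. Definition

Let $F$ be a distribution function (cdf) on $[0,1]$ with density $f$. Let $\mathcal P_n(F)$ be the set of all laws of $(X_1,\dots,X_n)$ under which each $X_i$ has cdf $F$. The product law is $F^{\otimes n}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $C$ for constants that do not depend on $n$.

An estimator $T$ is a measurable function of the sample with values in $L^2[0,1]$. With $g=F_n-T$, its *gain* under $P\in\mathcal P_n(F)$ is
$$\Delta(T,P)=\mathbb E_P\|F_n-F\|^2-\mathbb E_P\|T-F\|^2=\mathbb E_P\big(2\langle g,F_n-F\rangle-\|g\|^2\big). \tag{1}$$
Its *guaranteed gain* over a class $\mathcal K$ is
$$\underline\Delta(T,\mathcal K)=\inf_{F\in\mathcal K}\ \inf_{P\in\mathcal P_n(F)}\Delta(T,P).$$
We call $\mathcal K$ *regular* if its densities form a compact subset of $L^1[0,1]$ and each is positive almost everywhere. A single such density forms a regular class.

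Put $\iota(t)=t$, $\varphi_k(t)=\sqrt2\cos(\pi kt)$ and $\psi_k(t)=\sqrt2\sin(\pi kt)$ for $k\ge1$. For $z\in L^2$, let $z_k=\langle z,\psi_k\rangle$ and $|z|_s^2=\pi^2\sum_kk^{2s+2}z_k^2$. Throughout,
$$y=F_n-\iota,\qquad \bar y=F-\iota,\qquad e=F_n-F .$$
Integration by parts gives $\bar y_k=\theta_k/(\pi k)$ and $y_k=\hat\theta_k/(\pi k)$, where $\theta_k=\int\varphi_kf$ and $\hat\theta_k=n^{-1}\sum_i\varphi_k(X_i)$.

Fix $L>0$ and $0<c_0<1$. For $s>0$, the Sobolev ball
$$\mathcal S_s=\Big\{F:\ f\ge c_0,\quad |F-\iota|_s^2=\sum_kk^{2s}\theta_k^2\le L\Big\}$$
is regular. For $s=1$ the second condition reads $\int f'^2\le\pi^2L$, so the densities of Blanke and Bosq (2018) belong to such balls.

Let $X_1^*\le\dots\le X_n^*$ be the ordered sample, with $X_0^*=0$ and $X_{n+1}^*=1$. Ties are allowed. The gap $I_k=(X_k^*,X_{k+1}^*)$ has length $D_k$. The *midpoint polygon* $G_n$ is defined on each nonempty gap, for $0<x<1$, by
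$$n(G_n-F_n)(X_k^*+xD_k)=\begin{cases}x/2,&k=0,\\ x-1/2,&1\le k\le n-1,\\ (x-1)/2,&k=n.\end{cases} \tag{2}$$
Without ties, this is the estimator $G_n^{(1,1/2)}$ of Blanke and Bosq (2018).

Let $\Pi$ be the orthogonal projection onto the span of the $\psi_k$ with $k\le n/\log n$. A *correction of size* $\kappa$ is a measurable map $u:L^2\to\Pi L^2$ such that
$$\|u(z)\|\le\kappa/n,\qquad \langle u(z)-u(z'),z-z'\rangle\ge0\qquad\text{for all }z,z'. \tag{3}$$
The associated *corrected polygon* is $G_n-u(y)$.

**Remark 2.1.** Projecting an estimator onto the closed convex set of nondecreasing $[0,1]$-valued functions never increases its distance to a cdf. All our estimators can therefore be turned into distribution functions. For the same reason, it suffices to prove upper bounds on the gain for $[0,1]$-valued estimators.

### 2.2. Properties

Our starting point is an identity that holds for every sample.

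**Lemma 2.2.** *Let $\omega_0(x)=(1-x^2)/2$, $\omega_n(x)=x(2-x)/2$, and $\omega_k(x)=x(1-x)$ otherwise. For every cdf $F$ on $[0,1]$ with density $f$,*
$$\|F_n-F\|^2-\|G_n-F\|^2=\frac1n\sum_{k=0}^nD_k^2\int_0^1\omega_k(x)f(X_k^*+xD_k)\,dx-\frac1{12n^2}.$$
*In particular, the left side is at most $\max_kD_k/(2n)$.*

*Proof.* The left side equals $2\langle G_n-F_n,F-F_n\rangle-\|G_n-F_n\|^2$. By (2), $\int_{I_k}(G_n-F_n)^2=D_k/(12n^2)$, and $2n(G_n-F_n)=-\omega_k'(x)$ on $I_k$. Integrate by parts on each gap. The boundary terms vanish because $\omega_k$ vanishes at the sample points, while $F-F_n$ vanishes at the outer ends of $I_0$ and $I_n$. The last assertion follows from $\omega_k\le1/2$. □

**Proposition 2.3.** *Let $\mathcal K$ be regular and $\kappa\ge0$. Uniformly over $F\in\mathcal K$, $P\in\mathcal P_n(F)$ and corrections $u$ of size $\kappa$,*
$$\Delta(G_n-u(y),P)\ge\frac{1/12-\kappa^2-o(1)}{n^2}+2\,\mathbb E_P\langle u(y),e\rangle ,$$
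*and the last expectation is nonnegative.*

*Proof.* Since $\mathbb E_Pe=0$, condition (3) gives $\mathbb E_P\langle u(y),e\rangle=\mathbb E_P\langle u(y)-u(\bar y),y-\bar y\rangle\ge0$. For any $\Lambda>0$,
$$\|G_n-F\|^2-\|G_n-u(y)-F\|^2\ge2\langle u(y),e\rangle-\Big(1+\frac1\Lambda\Big)\frac{\kappa^2}{n^2}-\Lambda\|\Pi(G_n-F_n)\|^2 .$$
By compactness, it is therefore enough to prove, for each $\Lambda$, that
$$\liminf n^2\big(\Delta(G_n,P_n)-\Lambda\,\mathbb E_{P_n}\|\Pi(G_n-F_n)\|^2\big)\ge\frac1{12} \tag{4}$$
along any subsequence on which the marginal density $f_n$ of $P_n$ converges in $L^1$ to a density $f$ that is positive almost everywhere.

*Step 1: approximation of the density.* Fix $0<\varepsilon<1/10$ and put $\ell=2+2\Lambda$. Writing $|\cdot|$ for Lebesgue measure, choose $a>0$ with $|\{f<2a\}|\le\varepsilon/2$. Approximate $\max(f,a\varepsilon^2/2)$ by Lipschitz functions bounded below by $a\varepsilon^2/2$. This gives a positive Lipschitz function $p$ with
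$$\|f-p\|_1\le a\varepsilon^2,\qquad \int f/p\le1+\varepsilon,\qquad |\{p<a\}|\le\varepsilon .$$
Let $E_n$ be the set of $t$ such that $p(t)\ge a$ and the average of $|f_n-p|$ over every interval containing $t$ is at most $a\varepsilon$. The Hardy–Littlewood maximal inequality gives $|E_n|\ge1-4\varepsilon$ for large $n$.

*Step 2: the gain.* For $t\in I_k$, put
$$D(t)=D_k,\qquad \xi(t)=nD_k\,p(t),\qquad \mu(t)=6\int_0^1x(1-x)f_n(X_k^*+xD_k)\,dx .$$
Choose $\delta>0$ so that $p$ varies by at most $a\varepsilon/2$ on intervals of length $\delta$. If $t\in E_n$ and $D(t)\le\delta$, then $\mu(t)\ge p(t)-2a\varepsilon\ge(1-2\varepsilon)p(t)$. If $D(t)>\delta$, then $D(t)\mu(t)$ is at least the $f_n$-mass of the middle third of the gap, which is bounded away from zero for large $n$. Hence, on $E_n$ and for large $n$,
$$nD\mu\ge(1-2\varepsilon)\min(\xi,\ell)\ge(1-2\varepsilon)\Big(2-\frac1\xi+(\ell-2)\mathbb I_{\{\xi>\ell\}}\Big).$$
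As $1/p$ is Lipschitz,
$$\int_0^1\frac{dt}{\xi(t)}\le\frac1n\sum_{i=1}^n\frac1{p(X_i)}+\frac Cn .$$
The expectation of the right side depends only on the marginals, and is at most $1+2\varepsilon$ for large $n$. Let $m=\mathbb E|E_n\cap\{\xi>\ell\}|$. Since $\omega_k(x)\ge x(1-x)$, Lemma 2.2 yields
$$n^2\Delta(G_n,P_n)+\frac1{12}\ge\frac16\,\mathbb E\int_{E_n}nD\mu\ge\frac{1-2\varepsilon}6\,(1-10\varepsilon+2\Lambda m). \tag{5}$$

*Step 3: the projected term.* Let $\mathcal B$ be the union of $I_0$, $I_n$ and all gaps longer than $\ell/(an)$. Then
$$\|(G_n-F_n)\mathbb I_{\mathcal B}\|^2=\frac{|\mathcal B|}{12n^2},\qquad \mathbb E|\mathcal B|\le m+4\varepsilon+o(1).$$
On every other gap, $G_n-F_n$ has integral zero. So $(G_n-F_n)\mathbb I_{\mathcal B^c}=W'$ with $\|W\|_\infty\le C/n^2$. Integration by parts gives $\|\Pi W'\|\le\pi(n/\log n)\|W\|=o(1/n)$. Thus
$$n^2\,\mathbb E\|\Pi(G_n-F_n)\|^2\le(m+4\varepsilon)/6+o(1).$$
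Subtract $\Lambda$ times this inequality from (5). The coefficient of $m$ remains nonnegative, and letting $\varepsilon\to0$ proves (4). □

The next lemma works in the opposite direction. On certain nearly equispaced samples, a guaranteed gain limits the bias of any estimator.

**Lemma 2.4.** *Let $r>0$ and $0<\delta<1$. There are $C$ and $n_0$ such that the following holds for $n\ge n_0$. If a cdf $Q$ satisfies*
$$Q'\ge c_0+\delta,\qquad |Q-\iota|_r\le\sqrt L-\delta, \tag{6}$$
*then there is $P_Q\in\mathcal P_n(Q)$ under which $\|F_n-Q\|_\infty\le C/n$ and, for every bounded estimator $T$,*
$$\big\|\mathbb E_{P_Q}(F_n-T)\big\|^2\le\frac{1/12+\delta}{n^2}-\underline\Delta(T,\mathcal S_r).$$

*Proof.* Take an integer $\ell\ge1/\delta$. Take a smooth function $0\le\chi\le1$ with compact support in $(0,1)$, equal to $1$ on $[\delta/32,1-\delta/32]$. For large $n$, the function $Q_\vartheta=Q+\vartheta\chi/n$ belongs to $\mathcal S_r$ whenever $|\vartheta|\le\ell$. We can also choose $t_1$ and $t_2$ with $t_1,\,1-t_2\in[\delta/32,\delta/16]$ such that $nQ(t_1)$ and $nQ(t_2)$ are integers.

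Let $\vartheta,U,U'$ be independent and uniform on $[-\ell,\ell]$, $[0,1)$ and $[0,1)$. Put $Z=\vartheta+U$ and
$$nF_n(t)=\begin{cases}\lfloor nQ(t)+Z\rfloor,&t\in[t_1,t_2],\\ \big\lfloor nQ(t)+\lfloor Z\rfloor\chi(t)+U'\big\rfloor,&t\notin[t_1,t_2].\end{cases}$$
The two formulas agree at $t_1$ and $t_2$, so this is the counting function of $n$ points. List these points in an independent, uniformly random order, and call the resulting law $P_Q$.

Since $\mathbb E\lfloor x+U\rfloor=x$, we have $\mathbb E(F_n\mid\vartheta)=Q_\vartheta$. The conditional law given $\vartheta$ thus lies in $\mathcal P_n(Q_\vartheta)$, and $P_Q\in\mathcal P_n(Q)$. Moreover $|F_n-Q_\vartheta|\le2/n$, which gives the first assertion.

Let $\zeta=\mathbb E(F_n-Q_\vartheta\mid Z,U')$, so that $\mathbb E\zeta=0$ and $|\zeta|\le2/n$. On $[t_1,t_2]$,
$$n\zeta(t)=\mathbb E(U\mid Z)-\{nQ(t)+Z\},$$
where the fractional part $\{nQ(t)+Z\}$ is uniform on $[0,1)$. Outside an event of probability $1/(2\ell)$, we have $\mathbb E(U\mid Z)=1/2$. Therefore
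$$n^2\,\mathbb E\|\zeta\|^2\le\frac1{12}+\frac1{2\ell}+4\cdot\frac\delta8\le\frac1{12}+\delta .$$
The sample is a function of $Z$, $U'$ and the random order. Averaging (1) over $\vartheta$ gives
$$\underline\Delta(T,\mathcal S_r)\le\mathbb E\big(2\langle g,\zeta\rangle-\|g\|^2\big)=\mathbb E\|\zeta\|^2-\mathbb E\|g-\zeta\|^2\le\mathbb E\|\zeta\|^2-\|\mathbb Eg\|^2 .\qquad\square$$

Proposition 2.3 with $u=0$, and Lemma 2.4 with $Q=\iota$ and $\delta\to0$, answer our first question.

**Theorem 2.5.**

*(a) For every regular class $\mathcal K$, $\ \liminf_nn^2\underline\Delta(G_n,\mathcal K)\ge1/12$.*

*(b) For every $r>0$, $\ n^2\sup_T\underline\Delta(T,\mathcal S_r)\to1/12$, where the supremum is over all estimators.*

## 3. Mean integrated error of estimators with a guaranteed gain

Fix $0<r<s$ and a real number $\gamma<1/12$. Note that $\mathcal S_s\subset\mathcal S_r$. We study
$$V_n=\sup\Big\{\inf_{F\in\mathcal S_s}\Delta(T,F^{\otimes n}):\ \underline\Delta(T,\mathcal S_r)\ge\frac\gamma{n^2}\Big\}.$$
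For $\gamma=0$, the constraint says that $T$ is never worse than $F_n$ when the marginal lies in $\mathcal S_r$. For comparison, let $V_n^{\rm ind}$ be the same supremum with the constraint imposed only on the product laws $F^{\otimes n}$, $F\in\mathcal S_r$.

### 3.1. Constants and preliminary estimates

Put $q=2r+2$ and $J=(\pi/q)/\sin(\pi/q)$, and define
$$K=\Big(\frac{s(2s+1)Ln}{s+1}\Big)^{\frac1{2s+1}},\qquad S_n=\frac{s+1}{s\,\pi^2nK}, \tag{7}$$
$$N=\Big(\frac{4qLn}{(q+1)^2J}\Big)^{\frac1{2r+1}},\qquad R_n=\frac{(q+1)J}{q\,\pi^2nN}. \tag{8}$$
The ratios $K/N$ and $N/n$ tend to zero polynomially, and $R_n\asymp N^{-q}$.

A bounded sequence $m=(m_k)$ defines an operator $Mz=\sum_km_kz_k\psi_k$. We set $\sigma^2(m)=\sum_km_k^2/(\pi^2k^2n)$. The operators $A$ and $B$ correspond to
$$a_k=\min\big(1,(k/K)^{s+1}\big),\qquad b_k=\frac{k^q}{k^q+(\tau N)^q}\,\mathbb I_{\{k\ge K\}},$$
where the constant $\tau>0$ will be chosen close to $1$. Comparison with integrals gives the first two relations below, and the definition of $\mathcal S_s$ gives the third:
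$$\sigma^2(\sqrt a)\sim S_n,\qquad \sigma^2(a)\sim\frac{2s}{2s+1}S_n,\qquad \sup_{F\in\mathcal S_s}\|A\bar y\|^2\le\frac L{\pi^2K^{2s+2}}=\frac{S_n}{2s+1}. \tag{9}$$
For $b(x)=x^q/(1+x^q)$ we have $\int_0^\infty b\,x^{-2}dx=J$. Since $b(1-b)=xb'/q$, we also have $\int_0^\infty b(1-b)x^{-2}dx=J/q$. Using $b=x^q(1-b)$, we obtain
$$\sigma^2\big(\sqrt{2b-b^2}\big)\sim\frac{R_n}\tau,\qquad \frac{2\sqrt L}\pi\,\sigma\big((k^{-q/2}b_k)_k\big)\sim\frac{R_n}{\tau^{(q+1)/2}}, \tag{10}$$
$$\sigma^2(b)\sim\frac{q-1}{q+1}\,\frac{R_n}\tau,\qquad \frac{(q+1)^2}{4n}\sum_kk^{2r}(1-b_k)^2\to\tau^{q-1}L . \tag{11}$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $\mathcal O(n^{-D})$ for every $D$, uniformly over the laws considered. In such statements, the $o(1)$ terms are deterministic and uniform.

**Lemma 3.1.** *Fix $\delta>0$.*

*(a) Let $Y_1,\dots,Y_n$ be i.i.d. and centred in a separable Hilbert space. Suppose that $\|Y_1\|\le C\rho$ and that their covariance operator has norm at most $Cn^{-\delta}\rho^2$. Put $Z=n^{-1/2}\sum_iY_i$ and let $z$ be deterministic. Then w.o.p.*
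$$\big|\,\|Z\|-(\mathbb E\|Y_1\|^2)^{1/2}\big|\le\frac\rho{\log n},\qquad |\langle Z,z\rangle|\le\frac{\rho\|z\|}{\log n}.$$

*(b) Suppose that $\max_k(m_k/k)^2\le n^{-\delta}\sum_k(m_k/k)^2$. Under $F^{\otimes n}$ with $F\in\mathcal S_r$, w.o.p. $\|Me\|\sim\sigma(m)$ and $|\langle Me,z\rangle|\le\sigma(m)\|z\|/\log n$.*

*Proof.* (a) We use the following form of the inequality of Talagrand (1996). Let $\xi$ be the supremum of $|\sum_i\phi(Y_i)|$ over a countable class of centred functions bounded by $U$, with variances at most $v$. Then, for a universal $C$ and all $x>0$,
$$\mathbb P\Big(|\xi-\mathbb E\xi|>C\sqrt{(nv+U\,\mathbb E\xi)x}+CUx\Big)\le Ce^{-x}.$$
Apply it to $\xi=\sqrt n\|Z\|$, for which $\mathbb E\xi\le C\rho\sqrt n$, and take $x=\log^2n$. Integrating the same bound shows that the standard deviation of $\|Z\|$ is at most $C\rho(n^{-\delta/2}+n^{-1/4})$. Since $\mathbb E\|Z\|^2=\mathbb E\|Y_1\|^2$, the first assertion follows. The second is the case of a single function.

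(b) Take $c_k=m_k/(\pi k)$, $\rho^2=\sum_kc_k^2$ and $Y_i=\sum_kc_k(\varphi_k(X_i)-\theta_k)\psi_k$. Then $Me=Z/\sqrt n$ and $\|Y_i\|^2\le8\rho^2$. By Bessel's inequality,
$$\sum_k\operatorname{Cov}\big(\varphi_j(X_1),\varphi_k(X_1)\big)^2\le\|(\varphi_j-\theta_j)f\|^2\le8(1+L).$$
So the covariance operator has Hilbert–Schmidt norm at most $Cn^{-\delta/2}\rho^2$. Finally, $\operatorname{Var}\varphi_k(X_1)=1+\theta_{2k}/\sqrt2-\theta_k^2$ tends to $1$ as $k\to\infty$, uniformly on $\mathcal S_r$. Hence $\mathbb E\|Y_1\|^2\sim\rho^2$, and (a) applies. □

For all sequences to which we apply (b), the ratio of the maximum to the sum is $\mathcal O(K^{-\min(s,1)}\log n)$. In particular, (9) gives
$$\|Ay\|^2\le(1+o(1))S_n\quad\text{w.o.p. under }F^{\otimes n},\ F\in\mathcal S_s. \tag{12}$$
Since $f\ge c_0$, a union bound also gives
$$\max_kD_k\le n^{-1}\log^2n\quad\text{w.o.p. under }F^{\otimes n},\ F\in\mathcal S_r. \tag{13}$$

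### 3.2. Construction of the estimators

Proposition 2.3 allows us to spend part of the constant $1/12$ on a correction. Fix $\kappa>0$ and $0<\varepsilon<1$, and put $\alpha=(1-\varepsilon)\kappa/(n\sqrt{S_n})$. Define
$$u(z)=\operatorname*{arg\,max}_{u\in\Pi L^2,\ \|u\|\le\kappa/n}\Big(\langle u,z\rangle-\frac1{2\alpha}\sum_k\frac{u_k^2}{a_k}\Big),\qquad T^{(1)}=G_n-u(y).$$

**Proposition 3.2.** *For every regular class $\mathcal K$, $\ \liminf_nn^2\underline\Delta(T^{(1)},\mathcal K)\ge1/12-\kappa^2$. Moreover,*
$$\inf_{F\in\mathcal S_s}\Delta(T^{(1)},F^{\otimes n})\ge(1-\varepsilon-o(1))\frac{2\kappa}n\sqrt{S_n}.$$

*Proof.* The maximizer is unique and continuous in $z$. Adding the inequalities that express the optimality of $u(z)$ and $u(z')$ gives (3). The first assertion thus follows from Proposition 2.3.

We have $u(z)=\alpha A\Pi z$ whenever $\alpha\|Az\|\le\kappa/n$. Under $F^{\otimes n}$ with $F\in\mathcal S_s$, this condition holds for $z=\bar y$ by (9), and w.o.p. for $z=y$ by (12). Hence w.o.p.
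$$\langle u(y)-u(\bar y),e\rangle=\alpha\|A^{1/2}\Pi e\|^2\sim\alpha S_n .$$
The left side is always nonnegative, so $\mathbb E\langle u(y),e\rangle\ge(1-o(1))\alpha S_n$. We conclude by Proposition 2.3, since $n\sqrt{S_n}\to\infty$. □

A second improvement comes from removing high frequencies. We do this only on samples for which it cannot increase the loss at any member of $\mathcal S_r$.

**Proposition 3.3.** *We have $\ V_n\ge(1-o(1))\big(\frac2n\sqrt{(1/12-\gamma)S_n}+R_n\big)$.*

*Proof.* Take $\kappa^2<1/12-\gamma$ and $\tau>1$. Put
$$T^{(2)}=F_n-By-u(y),\qquad \Xi(Q)=\|T^{(1)}-Q\|^2-\|T^{(2)}-Q\|^2 .$$
Let $T=T^{(2)}$ if $\Xi(Q)\ge0$ for all $Q\in\mathcal S_r$, and $T=T^{(1)}$ otherwise. For every sample, $T$ is at least as close as $T^{(1)}$ to each member of $\mathcal S_r$. Hence $\underline\Delta(T,\mathcal S_r)\ge\gamma/n^2$ for large $n$.

Expanding the squares and using the last assertion of Lemma 2.2, we get
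$$\Xi(Q)\ge\langle(2B-B^2)y,y\rangle-2\langle By,Q-\iota\rangle-\frac{\max_kD_k}{2n}-\frac{2\kappa}n\Big(\frac1n+\|By\|\Big). \tag{14}$$
Now let the law be $F^{\otimes n}$ with $F\in\mathcal S_s$. Since $b_k\le(k/\tau N)^q$ and $\sum_{k\ge K}k^q\bar y_k^2\le LK^{2r-2s}$, we have
$$\sum_kb_k\bar y_k^2=o(R_n),\qquad \sum_kk^{-q}b_k^2\bar y_k^2=o(R_n^2).$$
By Lemma 3.1 and (10), w.o.p. the first term on the right of (14) is $(1+o(1))R_n/\tau$, and
$$\sup_{Q\in\mathcal S_r}2\langle By,Q-\iota\rangle\le\frac{2\sqrt L}\pi\Big(\sum_kk^{-q}b_k^2y_k^2\Big)^{1/2}\sim\frac{R_n}{\tau^{(q+1)/2}} .$$
On the same event $\|By\|^2\le\langle By,y\rangle=\mathcal O(R_n)$, and the Cauchy–Schwarz inequality gives $\langle By,\bar y\rangle=o(R_n)$. By (13), the last two terms of (14) are w.o.p. $o(R_n)$.

As $\tau^{(q+1)/2}>\tau$, it follows that w.o.p. $T=T^{(2)}$ and $\Xi(F)\ge(1-o(1))R_n/\tau$. Therefore
$$\Delta(T,F^{\otimes n})\ge\Delta(T^{(1)},F^{\otimes n})+(1-o(1))R_n/\tau .$$
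Apply Proposition 3.2, and let $\varepsilon\to0$, $\tau\to1$ and $\kappa^2\to1/12-\gamma$. □

Much more can be gained if the guarantee is needed only for independent samples.

**Proposition 3.4.** *We have $\ V_n^{\rm ind}\ge(1-o(1))S_n$.*

*Proof.* Let $A_0$ correspond to the sequence $a_k\mathbb I_{\{k\ge K/\log n\}}$, which also satisfies (9). For $0<\varepsilon<1/2$, let $\Omega=\{\|A_0y\|^2\le(1+\varepsilon)S_n\}$. Put $T=F_n-A_0y$ on $\Omega$ and $T=G_n$ elsewhere. Consider $F^{\otimes n}$ with $F\in\mathcal S_r$.

If $\|A_0\bar y\|>3\sqrt{S_n}$, then $\Omega$ fails w.o.p., because $\|A_0e\|^2\le S_n$ w.o.p. Otherwise, Lemma 3.1 with $m_k=\mathbb I_{\{k\ge K/\log n\}}$ gives $\langle A_0\bar y,e\rangle=o(S_n)$ w.o.p. In both cases, w.o.p. the event $\Omega$ implies
$$\|F_n-F\|^2-\|T-F\|^2=2\langle A_0y,e\rangle-\|A_0y\|^2\ge(1-\varepsilon-o(1))S_n .$$
By Lemma 2.2 and (13), this w.o.p. exceeds the corresponding quantity for $G_n$. All losses are bounded, so
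$$\Delta(T,F^{\otimes n})\ge\Delta(G_n,F^{\otimes n})-o(n^{-2})\ge\gamma/n^2$$
for large $n$. If $F\in\mathcal S_s$, then $\Omega$ holds w.o.p. by (12), and the gain is at least $(1-\varepsilon-o(1))S_n$. □

### 3.3. The optimal gain

It remains to show that these constructions cannot be improved. The proof is in Appendix A.

**Proposition 3.5.** *Uniformly over all estimators $T$,*
$$\inf_{F\in\mathcal S_s}\Delta(T,F^{\otimes n})\le(1+o(1))S_n .$$
*Moreover, $\ V_n\le(1+o(1))\big(\frac2n\sqrt{(1/12-\gamma)S_n}+R_n\big)$.*

Propositions 3.3–3.5 together give the main result.

**Theorem 3.6.** *Let $0<r<s$, $L>0$, $0<c_0<1$ and $\gamma<1/12$ be fixed, and define $S_n$ and $R_n$ by (7)–(8). Then, as $n\to\infty$,*
$$V_n\sim\frac2n\sqrt{\Big(\frac1{12}-\gamma\Big)S_n}+R_n,\qquad\text{whereas}\qquad V_n^{\rm ind}\sim S_n .$$

The two terms of $V_n$ have the same order when $r=s/(2s+2)$.

Below this threshold, the first term dominates. The value no longer depends on $r$, and it is approached by the corrected polygons $T^{(1)}$, whose guarantee holds on every regular class. For $\gamma=0$ we obtain the square root law
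$$n^2V_n\sim\sqrt{n^2S_n/3}.$$
For example, when $s=1$ and $r<1/4$, the optimal gain has order $n^{-5/3}$. The plain polygon gains only order $n^{-2}$ at Lipschitz densities, and the unconstrained optimum has order $n^{-4/3}$.

Above the threshold, and in particular whenever $r\ge1/2$, we have $V_n\sim R_n$. Neither the rate nor the constant then depends on $s$.

In all cases $V_n=o(S_n)$, and $\gamma$ may be any negative number. So any sequence $T_n$ whose uniform gain on $\mathcal S_s$ under independence has the optimal order satisfies $n^2\underline\Delta(T_n,\mathcal S_r)\to-\infty$ for every $r<s$. This holds however its smoothing parameter is selected from the data.

## 4. An estimator without a smoothing parameter

The estimator $T^{(1)}$ uses $s$ and $L$. This can be avoided at the cost of a factor $\sqrt{\log n}$. Let $\Pi_j$ be the projection onto the span of the $\psi_k$ with $2^j\le k<2^{j+1}$, and let $j_n=\lfloor\log_2(n/\log n)\rfloor$. With $0/0=0$, put
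$$\widetilde G_n=G_n-\frac1{4n\sqrt{j_n}}\sum_{j=0}^{j_n-1}\frac{\Pi_jy}{\|\Pi_jy\|}.$$

**Proposition 4.1.** *For every regular class $\mathcal K$, $\ \liminf_nn^2\underline\Delta(\widetilde G_n,\mathcal K)\ge1/48$. For all $s,L>0$ and $0<c_0<1$, there is $c>0$ such that, for large $n$,*
$$\inf_{F\in\mathcal S_s}\Delta(\widetilde G_n,F^{\otimes n})\ge\frac cn\sqrt{\frac{S_n}{\log n}} .$$

*Proof.* The $j$th summand is a subgradient of the convex function $z\mapsto\|\Pi_jz\|$, and the summands are orthogonal. We thus have a correction of size $1/4$, and Proposition 2.3 gives the first assertion.

Each summand contributes a nonnegative amount to $\mathbb E\langle u(y),e\rangle$, and
$$\big\langle\Pi_jy/\|\Pi_jy\|,e\big\rangle\ge\|\Pi_jy\|-\|\Pi_j\bar y\|\ge\|\Pi_je\|-2\|\Pi_j\bar y\|.$$
Take the least $j$ with $2^{j(2s+1)}\ge32Ln$, and put $\rho=(2\pi^2n2^j)^{-1/2}\asymp\sqrt{S_n}$. Then $j<j_n$ for large $n$, and $\|\Pi_j\bar y\|\le\rho/4$ on $\mathcal S_s$. Lemma 3.1 gives $\mathbb E\|\Pi_je\|\ge(1-o(1))\rho$. We conclude by Proposition 2.3. □

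By Theorem 3.6 with small $r$, no estimator that is eventually at least as good as $F_n$ on every regular class can improve on this order by more than $\sqrt{\log n}$.

## 5. Discussion

The constant $1/12$ plays two roles. It is the best gain, in units of $n^{-2}$, that can be guaranteed under arbitrary dependence, and the midpoint polygon attains it. It also measures how far one may move from the polygon: giving up $\kappa^2/n^2$ of the guarantee buys $2\kappa\sqrt{S_n}/n$ under independence.

Our results concern the unweighted MISE on a known compact support. The laws used in the upper bounds are exchangeable mixtures of stratified and systematic samples, and they depend on $n$. The guarantees apply in particular to stationary sequences and to infinite exchangeable sequences, but the price of robustness within these smaller classes may be lower. We have not determined the constant when $r=s$, nor whether the factor $\sqrt{\log n}$ in Proposition 4.1 can be reduced.

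## Appendix A. Proof of Proposition 3.5

By Remark 2.1, we may assume that $T$ takes values in $[0,1]$. Put $g=F_n-T$, fix $0<\varepsilon<1/2$, and take $\tau=1-\varepsilon$ in the definition of $B$. All error terms below are uniform in $T$.

We first replace the infimum over $\mathcal S_s$ by an average. We then condition the independent sample on a fine histogram and mix the conditional law with two systematic samples. The constraint on $T$ applies to this mixture.

### A.1. Reduction to an average gain

For $1\le k<K$, let $\eta_k$ be independent centred Gaussian variables with variances $\lambda_k=(1-\varepsilon)(1-a_k)/(na_k)$. Put $h=\sum_k\eta_k\varphi_k$, and let $F^\eta$ have density $f^\eta=\exp(h)/\int\exp(h)$. Given $\eta$, the sample is i.i.d. with cdf $F^\eta$.

By (7),
$$\sum_kk^{2s}\lambda_k\to(1-\varepsilon)L,\qquad \max_kk^{2s}\lambda_k=\mathcal O(K^{-\min(s,1)}),\qquad \sum_k\lambda_k=\mathcal O(K^{-s}).$$
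Also, $\|h\|_\infty$ is at most twice the maximum of $|h|$ on a grid of $\mathcal O(K)$ points. Gaussian concentration therefore shows that w.o.p.
$$\sum_kk^{2s}\eta_k^2\le(1-\varepsilon/2)L,\qquad \|h\|_\infty\le K^{-s/3}. \tag{A.1}$$

Extend $h$ to an even 2-periodic function. We use the Sobolev product inequality
$$\|h_1h_2\|_{H^s}\le C\big(\|h_1\|_\infty\|h_2\|_{H^s}+\|h_2\|_\infty\|h_1\|_{H^s}\big)$$
(Tao, 2006, Lemma A.8; the periodic case follows by localization). It gives $\|h^j\|_{H^s}\le(C\|h\|_\infty)^{j-1}\|h\|_{H^s}$. On the event (A.1), $\exp(h)-1-h$ thus tends to zero in $H^s$, and $f^\eta\to1$ uniformly. Hence $F^\eta\in\mathcal S_s$ on that event for large $n$. As gains lie in $[-1,1]$,
$$\inf_{F\in\mathcal S_s}\Delta(T,F^{\otimes n})\le\mathbb E\big(2\langle g,F_n-F^\eta\rangle-\|g\|^2\big)+o(n^{-2}).$$

The score for $\eta_k$ is $n(\hat\theta_k-\theta_k)$. Gaussian integration by parts therefore gives
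$$\mathbb E\,g_k(\hat\theta_k-\theta_k)=\frac{\mathbb E\,g_k\eta_k}{n\lambda_k},\qquad k<K .$$
Define
$$\Theta(t)=\frac1{1-\varepsilon}\int_0^th,\qquad v=A(F_n-F^\eta+\Theta).$$
The preceding identity says that $\mathbb E\langle g,(I-A)(F_n-F^\eta)\rangle=\mathbb E\langle g,A\Theta\rangle$. Consequently,
$$\inf_{F\in\mathcal S_s}\Delta(T,F^{\otimes n})\le\mathbb E\big(2\langle g,v\rangle-\|g\|^2\big)+o(n^{-2}). \tag{A.2}$$

The variables $\hat\theta_k-\theta_k$ and $\eta_k$ are uncorrelated, and $\operatorname{Var}(\varphi_k(X_1)\mid\eta)\le\min(2,\|f^\eta\|_\infty)$. Thus, uniformly in $k$,
$$\mathbb Ev_k^2\le\frac{1+o(1)}{1-\varepsilon}\,\frac{a_k}{\pi^2k^2n}.$$
Put $\nu=2/(q-1)$, so that $1+\nu=(q+1)/(q-1)$. By (9) and (11),
$$\mathbb E\|v\|^2\le\frac{1+o(1)}{1-\varepsilon}S_n,\qquad (1+\nu)\,\mathbb E\|Bv\|^2\le\frac{1+o(1)}{(1-\varepsilon)^2}R_n. \tag{A.3}$$
Since $2\langle g,v\rangle-\|g\|^2\le\|v\|^2$, the first assertion of Proposition 3.5 follows by letting $\varepsilon\to0$.

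### A.2. A consequence of the guarantee

From now on, suppose that $\underline\Delta(T,\mathcal S_r)\ge\gamma/n^2$. Fix $\delta>0$ so small that $c_0+\delta<1$ and $\sqrt{\tau^{q-1}L}<\sqrt L-\delta$. Put $\kappa=(1/12-\gamma+\delta)^{1/2}$ and $\beta=1/\log n$.

**Lemma A.1.** *Let $H=F+d^{(1)}+d^{(2)}$ be a cdf, with $F\in\mathcal S_r$. Suppose that $Q_1=F-\beta d^{(1)}$ and $Q_2=F-\beta d^{(2)}$ are continuous cdfs and that $Q_1$ satisfies (6). Then, for large $n$ and every $P\in\mathcal P_n(H)$,*
$$\mathbb E_P\big(2\langle g,F_n-F\rangle-\|g\|^2\big)+\frac{2\kappa}n\|d^{(1)}\|+\beta\|d^{(2)}\|^2+\frac C{\beta n^2}\ge0 .$$

*Proof.* For any law $P'$, write $\Gamma(P')=\mathbb E_{P'}(2\langle g,F_n-F\rangle-\|g\|^2)$.

Let $P_1\in\mathcal P_n(Q_1)$ be given by Lemma 2.4. Then $\|\mathbb E_{P_1}g\|\le\kappa/n$, so
$$\Gamma(P_1)\le\mathbb E_{P_1}\|F_n-Q_1\|^2+2\langle\mathbb E_{P_1}g,Q_1-F\rangle\le\frac C{n^2}+\frac{2\kappa\beta}n\|d^{(1)}\|.$$
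Let $P_2\in\mathcal P_n(Q_2)$ be the law of the points with counting function $\lfloor nQ_2+U\rfloor$, listed in random order, where $U$ is uniform on $[0,1)$. Then
$$\Gamma(P_2)\le\mathbb E_{P_2}\|F_n-F\|^2\le n^{-2}+\beta^2\|d^{(2)}\|^2 .$$
Since $\beta H+Q_1+Q_2=(2+\beta)F$, the mixture $(\beta P+P_1+P_2)/(2+\beta)$ belongs to $\mathcal P_n(F)$. Hence
$$\beta\,\Gamma(P)+\Gamma(P_1)+\Gamma(P_2)\ge(2+\beta)\gamma/n^2 .$$
Dividing by $\beta$ completes the proof. □

### A.3. Choice of the mixture

Divide $[0,1]$ into $N_1=\lceil\sqrt{nN}\rceil$ equal cells. Let $n_j$ be the number of observations in cell $j$, and $p_j$ its $F^\eta$-probability. Let $P$ be the conditional law of the sample given $\eta$ and the counts $(n_j)$.

This law is exchangeable. Its marginal $H$ has density $f^\eta n_j/(np_j)$ on cell $j$. On that cell, the conditional variance of $F_n(t)$ is at most $n_j/(4n^2)$. Therefore
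$$\mathbb E_P\|F_n-H\|^2\le\frac1{4nN_1}=o(R_n). \tag{A.4}$$
Define
$$w=\mathbb E_Pv=A(H-F^\eta+\Theta),\qquad d=\frac{(1+\nu)Bw-w}\nu,$$
$$F=H-d,\qquad d^{(1)}=(I-B)d,\qquad d^{(2)}=Bd .$$
These functions depend only on $\eta$ and the counts. We check that w.o.p. they satisfy the hypotheses of Lemma A.1.

*Densities.* On the event (A.1), $\min_jnp_j$ grows like a power of $n$. By Chernoff's bound, there is $c>0$ such that w.o.p.
$$\|H'-f^\eta\|_\infty+\|f^\eta-1\|_\infty+\|\Theta'\|_\infty\le n^{-c}.$$
Let $z$ be Lipschitz with $z(0)=z(1)=0$. The derivative of its $j$th partial sine sum is the $j$th partial cosine sum of $z'$, which is bounded by $C\log(j+1)\|z'\|_\infty$. The sequences $1-a_k$ and $1-b_k$ decrease to zero, and both $\sum_k(1-a_k)/k$ and $\sum_k(1-b_k)/k$ are $\mathcal O(\log n)$. By Abel summation, $Az$ and $Bz$ vanish at $0$ and $1$ and have derivatives bounded by $C\|z'\|_\infty\log n$.

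It follows that w.o.p. $F$, $Q_1$ and $Q_2$ are cdfs with densities $1+\mathcal O(n^{-c}\log^3n)$.

*Sobolev norms.* Since $a_k=1$ for $k\ge K$ and $b_k=0$ for $k<K$,
$$F-\iota=(F^\eta-\iota)+\nu^{-1}A\Theta+M(H-F^\eta),\qquad m_k=\Big(1+\frac{a_k}\nu\Big)(1-b_k).$$
On the event (A.1), the functions $F^\eta-\iota$ and $\Theta$ are bounded for $|\cdot|_s$, and their derivatives tend to zero in $L^2$. As $r<s$, Hölder's inequality gives $|F^\eta-\iota|_r+|\Theta|_r\to0$.

For the last term, fix $\eta$ satisfying (A.1). Let $\bar\varphi_k(X_i)$ be the conditional expectation of $\varphi_k(X_i)$ given the cell of $X_i$. Put $c_k=k^rm_k$, $\rho^2=\sum_kc_k^2$ and $Y_i=\sum_kc_k(\bar\varphi_k(X_i)-\theta_k)\psi_k$. Then
$$|M(H-F^\eta)|_r=\Big\|\frac1n\sum_iY_i\Big\|,\qquad \|Y_i\|^2\le8\rho^2 .$$
By Jensen's inequality, $\mathbb E(\|Y_1\|^2\mid\eta)\le\|f^\eta\|_\infty\rho^2$. For the same reason, the covariance operator has norm at most $\|f^\eta\|_\infty\max_kc_k^2=\mathcal O(\rho^2/N)$. Since $1+1/\nu=(q+1)/2$ and $K=o(N)$, relation (11) gives $\rho^2/n\to\tau^{q-1}L$. Lemma 3.1(a) now shows that w.o.p.
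$$|M(H-F^\eta)|_r\le\sqrt{\tau^{q-1}L}+o(1).$$
The same bound therefore holds for $|F-\iota|_r$.

Finally, $1-b_k\le m_k$, so
$$|d^{(1)}|_r\le C|M(H-F^\eta)|_r+C|\Theta|_r=\mathcal O(1).$$
As $\beta\to0$, we conclude that w.o.p. $F\in\mathcal S_r$ and $Q_1$ satisfies (6).

### A.4. Conclusion

Work on the event where Lemma A.1 applies, and add $\nu$ times its inequality to $\mathbb E_P(2\langle g,v\rangle-\|g\|^2)$. The terms involving $g$ become
$$\mathbb E_P\big(2\langle g,v+\nu(F_n-F)\rangle-(1+\nu)\|g\|^2\big)\le\frac{\mathbb E_P\|v+\nu(F_n-F)\|^2}{1+\nu}.$$
By the choice of $d$,
$$v+\nu(F_n-F)=(1+\nu)Bw+(A+\nu I)(F_n-H),$$
and the last term is centred under $P$. Moreover,
$$\nu\|d^{(1)}\|\le\|w\|+(1+\nu)\|Bw\|,\qquad \|d^{(2)}\|\le C\|Bw\|.$$
Using (A.4) and $n^{-2}\log n=o(R_n)$, we obtain
$$\mathbb E_P\big(2\langle g,v\rangle-\|g\|^2\big)\le(1+\nu+C\beta)\|Bw\|^2+\frac{2\kappa}n\|w\|+\frac Cn\|Bw\|+o(R_n).$$
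On the complementary event, the left side is at most $\mathbb E_P\|v\|^2$. Since $\mathbb E\|v\|^4$ is bounded, that event contributes $o(n^{-2})$ to the average.

We now average over $\eta$ and the counts. By Jensen's inequality, (A.3) also holds with $w$ in place of $v$. As $\sqrt{R_n}/n=o(R_n)$, inequality (A.2) becomes
$$\inf_{F\in\mathcal S_s}\Delta(T,F^{\otimes n})\le\frac{1+o(1)}{(1-\varepsilon)^2}\Big(\frac2n\sqrt{\Big(\frac1{12}-\gamma+\delta\Big)S_n}+R_n\Big).$$
Letting $\delta\to0$ and then $\varepsilon\to0$ proves Proposition 3.5. □
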